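# Beyond Second-Order Information: Bayes-Optimal Aggregation of Correlated LLMs without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) make correlated errors: they find the same questions hard and are drawn to the same wrong options. We determine how close label-free aggregation can come to the Bayes-optimal rule in a softmax model that captures both effects, with unknown abilities and an arbitrary unknown distribution of questions.

The unlabeled answers of $N$ agents determine the optimal decision except on a single two-way split of the agents. The resulting loss of accuracy is $O(2^{-N})$, and an exponentially small loss is unavoidable. If abilities are comparable and only the joint laws of $k$ agents at a time are known, the worst-case loss over all panel sizes is $\Theta(1/k^2)$. Thus no fixed order of information suffices, even with labels. Finally, for comparable abilities, a polynomial-time algorithm using $M$ unlabeled questions loses $O((N/M)^{1/4})$ plus a term exponentially small in $N$. This rate cannot be improved even for conditionally independent agents.

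## 1 Introduction

Panels of LLMs are now used to annotate data, judge outputs and answer questions whose correct answers are never revealed. Ai et al. (2025) organized methods for combining their answers by the order of information used. Majority voting uses only the answers. Their Optimal Weight (OW) rule uses each agent's accuracy. Their Inverse Surprising Popularity (ISP) and OW-L rules use pairwise statistics, which need no labels.

They also studied agents whose errors are correlated through question difficulty. In that model, a vote weighted by latent abilities is Bayes-optimal for every difficulty distribution. The abilities are unknown, however, and their label-free guarantee compares expected scores rather than accuracies. They closed by asking whether still higher orders would help. We answer a quantitative version of that question:

> *How close to Bayes-optimal can label-free aggregation of correlated LLMs come, and what order of information does it take?*

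Each question has its own hidden parameters and receives only $N$ answers. As a result, even unlimited unlabeled data need not identify the ratios of the abilities. Our starting point is that the optimal *decisions* can still be identified.

**Overview of Results.** Our model contains the difficulty model of Ai et al. and also allows shared distractors. *Regret* is the accuracy lost relative to the Bayes rule that knows all parameters.

1. **Full-order information almost replaces labels** (Theorem 3.2). A linear program built from unlabeled answers is Bayes-optimal outside one split of the agents. Its regret is at most $1/(2^{N-1}-1)$, which is below $0.8\%$ for eight agents. This holds for all positive abilities and any number of options. Already with two options, every label-free method has worst-case regret at least $e^{-O(N)}$.
2. **Order $k$ leaves regret $\Theta(1/k^2)$** (Theorem 4.1). This is the worst case over panel sizes when ability ratios are bounded. Without such a bound, the worst-case regret does not decay with $k$ at all. Both lower bounds hold even if the order-$k$ statistics include the correct label.
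3. **Correlation does not slow learning** (Theorem 5.1). With bounded ability ratios, a polynomial-time algorithm has regret $O((N/M)^{1/4}+e^{-cN})$. The first term is unavoidable even under conditional independence.

**Additional Discussions on Related Works.** Label-free estimation of reliabilities is well understood under *conditional independence* (Dawid and Skene, 1979; Zhang et al., 2016; Bonald and Combes, 2017), but rules built on that assumption can stay suboptimal when it fails (Balasubramanian et al., 2026). The *ability–difficulty model* is due to Whitehill et al. (2009). To our knowledge, no label-free method was known to approach its Bayes risk uniformly over difficulty distributions, and the value of order-$k$ information in it had not been determined. Appendix A gives a fuller comparison.

## 2 Model

A question has $K\ge2$ options, a correct label $S^*\in[K]$ and a hidden vector $U\in\mathbb R^K$ of plausibility scores. There are $N\ge 2$ agents. Agent $i$ has ability $\beta_i>0$ and gives one answer $A_i$. An *instance* is a pair $(\beta,D)$, where $D$ is the law of $(U,S^*)$.

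**Assumption 2.1.**

(a) Given $(U,S^*)$, the answers are independent, and $\mathbb P(A_i=s\mid U,S^*)=e^{\beta_iU_s}/\sum_{s'}e^{\beta_iU_{s'}}$.

(b) $D$ is invariant under relabeling the options.

(c) The probabilities $\pi_s=\mathbb P(S^*=s\mid U)$ satisfy $\pi_s\ge\pi_{s'}$ whenever $U_s\ge U_{s'}$.

Part (b) is enforced by shuffling the options at random, as in Ai et al. Part (c) allows a wrong option to have the highest score, in which case all agents favor it. Nothing else is assumed about $D$.

The *difficulty model* is the case $U=\alpha e_{S^*}$, where $\alpha>0$ is random and $e_s$ is a unit coordinate vector. Constant $\alpha$ gives conditionally independent agents.

An *aggregator* is a possibly randomized map $f:[K]^N\to[K]$. For positive weights $w$, let
$$f_w(a)=\arg\max_s\sum_i w_i\mathbf 1\{a_i=s\},$$
with ties broken arbitrarily. The following extends the optimality result of Ai et al. to shared distractors.

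**Proposition 2.2.** *The aggregator $f_\beta$ is Bayes-optimal for every $D$.*

Accordingly, we define
$$\operatorname{Reg}(f)=\mathbb P(f_\beta(A)=S^*)-\mathbb P(f(A)=S^*).$$
*Order-$k$ information* consists of the laws of $(A_i)_{i\in I}$ for all $|I|\le k$. The case $k=2$ is the second-order information of Ai et al., and we call $k=N$ *full order*.

By symmetry it is enough to compare labels 1 and 2. Put
$$X_i=\mathbf 1\{A_i=1\}-\mathbf 1\{A_i=2\},\qquad t=(U_1-U_2)/2.$$
If $t=0$ almost surely, every aggregator has accuracy $1/K$. We exclude this trivial case.

An instance has *spread at most $\kappa$* if $\max_i\beta_i\le\kappa\min_i\beta_i$. We then rescale so that $\beta_1=1$, which puts $\beta$ in $\Omega=[1/\kappa,\kappa]^N$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K$ and $\kappa$, and $\|\cdot\|$ is the Euclidean norm.

## 3 Leveraging Full-order Information

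A *contest* is a vector $x\in\{-1,0,1\}^N$. It sets the agents with $x_j=1$ against those with $x_j=-1$, and its *size* is the number of nonzero entries. The Bayes rule needs only the signs of the margins $\langle\beta,x\rangle$.

If $x$ has size below $N$, any agent $i$ with $x_i=0$ can act as an arbiter. Fix one and define
$$d(x)=\mathbb E\big[X_i\,\mathbf 1\{X_j=x_j\text{ whenever }x_j\ne0\}\big].$$
This measures which side the arbiter joins more often.

**Lemma 3.1.** *The numbers $d(x)$ and $\langle\beta,x\rangle$ have the same sign.*

**Algorithm 1: Peer Arbitration of order $k$.**

1. **Input:** order-$k$ information, and optionally a spread bound $\kappa$.
2. By linear programming, find positive weights $w$ with $\langle w,x\rangle>0$ for every contest $x$ of size below $k$ with $d(x)>0$. If $\kappa$ is given, also require $w$ to have spread at most $\kappa$.
3. **Output:** $f_w$.

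The program is feasible because $w=\beta$ satisfies it. A contest involving every agent has no arbiter, however, and for $K=2$ every actual vote is such a contest.

**Example 1.** Let $\beta=(6,4,3,2)$ and $k=4$. Agent 4 reveals that agents 2 and 3 together outweigh agent 1. This also settles the vote of agent 1 against all the others. The vote of $\{1,4\}$ against $\{2,3\}$ is not settled: the weights $(11,8,7,3)$ are feasible and reverse it.

There is never more than one such vote. A *split* is an unordered partition of the agents into two nonempty groups. It *occurs* when each group is unanimous and the two groups disagree.

**Theorem 3.2.**

*(a) For every instance, every output of Algorithm 1 with $k=N$ makes a Bayes-optimal decision unless one particular split occurs. That split is a least likely one, so*
$$\operatorname{Reg}(f_w)\le\frac1{2^{N-1}-1}.$$

*(b) There is an absolute constant $C$ with the following property. For $K=2$ and every $N$, there are two instances of the difficulty model with the same law of $A$ such that every aggregator has regret at least $e^{-CN}$ on one of them.*

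Part (a) does not depend on $K$. The algorithm uses only who agrees with whom, so the options need not be listed in advance.

Given $M$ independent questions, one can impose the constraints whose empirical estimate satisfies $\hat d(x)>M^{-1/3}$. For each fixed instance, Hoeffding's inequality shows that these are exactly the right constraints with probability tending to one. Section 5 gives a guarantee that is uniform over instances.

## 4 Leveraging Order-$k$ Information

An *order-$k$ method* maps order-$k$ information to an aggregator. That aggregator may use all $N$ answers to a new question in any way. Let $R_k(N)$ be the infimum, over order-$k$ methods, of the worst-case regret on instances with $N$ agents and spread at most $\kappa$.

**Theorem 4.1.** *Let $\kappa>1$ and $k\ge2$.*

*(a) For every $N\ge k$, we have $R_k(N)\le C\min\{k^{-2},\ \sqrt N e^{-ck}\}$.*

*(b) For all sufficiently large $N$, we have $R_k(N)\ge ck^{-2}$. Hence*
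$$\sup_{N\ge k}R_k(N)=\Theta(k^{-2}).$$

*(c) If $\kappa\ge2k+2$, then $R_k(N)\ge c_K$ for all sufficiently large $N$, where $c_K>0$ depends only on $K$.*

*The lower bounds hold within the difficulty model, even for methods that know the law of $(S^*,(A_i)_{i\in I})$ for every $|I|\le k$.*

In particular, OW, ISP, OW-L and all estimators based on triples of agents have worst-case regret bounded away from zero on large panels, however much data they receive. On the same panels, full-order information gives exponentially small regret.

The reason is that easy questions can dominate the statistics of small groups, while the panel's decision is in doubt only on hard questions. Mixing easy questions at many scales can hide the differences in ability that matter on the hard ones.

## 5 Estimation from Finitely Many Questions

We now observe the answers to $M$ independent questions and know a spread bound $\kappa$. Let $T=\{i:X_i\ne0\}$. Given $(U,T)$, the variables $X_i$ for $i\in T$ are independent signs with means $\tanh(t\beta_i)$.

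If these means were $t\beta_i$, the correlations of agents $j$ and 1 with a jury of other agents would have ratio $\beta_j/\beta_1$. We restore this linearity in two steps. The jury first discards questions on which $|t|$ is large. A second group of agents then estimates the missing term $t\beta_i-\tanh(t\beta_i)$.

Fix an order $k\le N$. Appendix E.1 specifies constants $p,n,\eta,\varepsilon$ depending only on $K$ and $\kappa$. Put $m=\lfloor k/2\rfloor-1$ and $L=\lfloor\varepsilon m\rfloor$.

For each $j\ge2$, fix disjoint sets $J,H\subseteq[N]\setminus\{1,j\}$ of size $m$. A question is *usable for $j$* if $1,j\in T$ and both $T\cap J$ and $T\cap H$ have at least $pm$ members. On a usable question, define the following.

- **Jury ballot.** Let $Y$ be the average of $X_i$ over $T\cap J$, and set $B=\operatorname{sgn}(Y)\mathbf 1\{|Y|\le\eta\}$.
- **Groups.** Let $H_1,\dots,H_L$ be the first $L$ consecutive groups of $n$ agents in $T\cap H$, with average votes $\bar X_1,\dots,\bar X_L$. For current weights $w$, set $g_l(z)=\frac1n\sum_{a\in H_l}\tanh(zw_a)$.
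- **Corrected votes.** For $i\in\{1,j\}$, set
$$F_0(z)=zw_i-\tanh(zw_i),\qquad F_l(z)=\frac{F_{l-1}(z)-F_{l-1}(0)}{g_l(z)},\qquad \gamma_l(w)=F_l(0),$$
$$V_i=X_i+\sum_{l=3}^{L-1}\gamma_l(w)\,\bar X_1\cdots\bar X_l .$$

Each $F_l$ has a removable singularity at zero. On all other questions, set $B=V_1=V_j=0$.

**Algorithm 2: Debiased Peer Weights of order $k$.**

1. **Input:** the answers to $M$ questions, and $\kappa$. Set $w=(1,\dots,1)$.
2. Form disjoint batches of sizes $1,2,4,\dots$ for as long as the data allow.
3. For each batch in turn, update all $j\ge2$ simultaneously. Replace $w_j$ by the ratio of batch averages $\hat{\mathbb E}[BV_j]/\hat{\mathbb E}[BV_1]$, clipped to $[1/\kappa,\kappa]$. Use 1 if the denominator is not positive.
4. **Output:** $f_w$.

If $k$ is below a constant depending on $K$ and $\kappa$, output majority voting instead.

**Theorem 5.1.**

*(a) Algorithm 2 uses $M\cdot\operatorname{poly}(N)$ arithmetic operations. On every instance with spread at most $\kappa$,*
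$$\mathbb E\operatorname{Reg}(f_w)\le C\Big(\frac{N^2}{kM}\Big)^{1/4}+C\sqrt N e^{-ck}.$$
*For $k=N$, this is at most $C(N/M)^{1/4}+Ce^{-cN}$.*

*(b) Let $\kappa>1$ and $M\ge N\ge C$. Every method that learns from $M$ unlabeled questions has expected regret at least $c(N/M)^{1/4}$ on some conditionally independent instance with spread at most $\kappa$.*

Thus the minimax regret is $\Theta((N/M)^{1/4})$ whenever $C\le N\le M\le e^{cN}$. In this range, arbitrary difficulty and shared distractors cost only a constant factor.

## 6 Conclusion and Discussion

In the softmax model, unlabeled answers recover Bayes-optimal aggregation up to an exponentially small loss. They do so efficiently and at the optimal rate. Every fixed order of information falls short, by an amount that we determined up to constants.

Our results are theoretical and assume one ability per agent across all questions. The constants in Theorems 4.1 and 5.1 deteriorate quickly with $K$ and $\kappa$, so Algorithm 1 is the relevant method for small panels. Several questions remain. Can that dependence be made polynomial? What is the exact exponent in Theorem 3.2? How much survives when abilities vary with an unobserved topic?

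## References

- Ahn, J. (2026). AGORA: Sample-efficient aggregation of LLM judges with heterogeneous reliability. arXiv:2611.05556.
- Ai, R., Pan, Y., Simchi-Levi, D., Tambe, M., and Xu, H. (2025). Beyond majority voting: LLM aggregation by leveraging higher-order information. arXiv:2510.01499.
- Arieli, I., Babichenko, Y., and Smorodinsky, R. (2018). Robust forecast aggregation. *PNAS*.
- Balasubramanian, K., Podkopaev, A., and Kasiviswanathan, S. P. (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.
- Bonald, T. and Combes, R. (2017). A minimax optimal algorithm for crowdsourcing. *NeurIPS*.
- Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*.
- Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
- Jin, T., Xu, P., Gu, Q., and Farnoud, F. (2020). Rank aggregation via heterogeneous Thurstone preference models. *AAAI*.
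- Khetan, A. and Oh, S. (2016). Achieving budget-optimality with adaptive schemes in crowdsourcing. *NeurIPS*.
- Li, X. and Yang, C. (2026). Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488.
- Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica*.
- Nitzan, S. and Paroush, J. (1982). Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*.
- Shah, N. B., Balakrishnan, S., and Wainwright, M. J. (2021). A permutation-based model for crowd labeling: Optimal estimation and robustness. *IEEE Transactions on Information Theory*.
- Shejole, K. S., Agarwal, T., Agarwal, A., and Ghosh, A. (2026). Finding the signal in the spam: Jointly learning rewards and worker reliability from pairwise comparisons. arXiv:2608.10045.
- Whitehill, J., Ruvolo, P., Wu, T., Bergsma, J., and Movellan, J. (2009). Whose vote should count more: Optimal integration of labels from labelers of unknown expertise. *NeurIPS*.
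- Wu, Y. and Zhou, H. H. (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning*.
- Wullschleger, P., Zarharan, M., Daly, D., Pouly, M., and Foster, J. (2026). Learning from crowds with unsupervised item response models. arXiv:2611.34602.
- Zhang, Y., Chen, X., Zhou, D., and Jordan, M. I. (2016). Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *JMLR*.

## A Omitted Details in Section 1

### A.1 Related Works

**Label-free aggregation.** The optimality of log-odds weights for independent voters is classical (Nitzan and Paroush, 1982). Ability–difficulty models are usually fitted by EM or variational methods (Whitehill et al., 2009; Wullschleger et al., 2026). Khetan and Oh (2016) and Shah et al. (2021) allow heterogeneous difficulty, and bound the labeling error rather than its excess over the Bayes rule. Ahn (2026) compares with an oracle for ordinal ratings, assuming a Gaussian latent prior and an asymptotically normal estimator. Jin et al. (2020) and Shejole et al. (2026) use the binary form of Assumption 2.1(a) to rank a fixed set of repeatedly compared items. Here each question is new and its law is unrestricted.

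**Origins of the techniques.** Worst-case regret against a Bayesian benchmark follows Arieli et al. (2018). Lemma 3.1 is a sign restriction in the spirit of Manski (1987). Removing the bias caused by hidden per-question parameters through approximate moment conditions is in the spirit of Dhaene and Weidner (2023), and our recursion for $F_l$ is modeled on Newton interpolation. The exponent $1/4$ is familiar from symmetric Gaussian mixtures (Wu and Zhou, 2021). Li and Yang (2026) study a related identification limit for Bayes rules when each question has a few labels.

## B Omitted Details in Section 2

### B.1 Proof of Proposition 2.2

For $I\subseteq[N]$ and $a\in[K]^I$, let $x$ be the corresponding value of $(X_i)_{i\in I}$, padded with zeros. The softmax formula gives
$$\mathbb P(A_I=a\mid U)=q_U(a)\,e^{t\langle\beta,x\rangle}.\tag{1}$$
The factor $q_U(a)>0$ is unchanged if $U_1$ and $U_2$ are exchanged, or if any answer is switched between 1 and 2.

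Exchanging $U_1$ and $U_2$ preserves the law of $U$ and changes the signs of $t$ and $\pi_1-\pi_2$. Hence
$$\mathbb P(A=a,S^*=1)-\mathbb P(A=a,S^*=2)=\mathbb E\big[q_U(a)(\pi_1-\pi_2)\sinh(t\langle\beta,x\rangle)\big].\tag{2}$$
Since $(\pi_1-\pi_2)t\ge0$, this is nonnegative when $\langle\beta,x\rangle\ge0$. The same holds for every pair of labels, so a label of largest $\beta$-weight has the largest posterior probability. ∎

### B.2 An Upper Bound on Regret

Put $\Gamma=2K\kappa^3$ and $p=e^{-\kappa\Gamma}/K$. Call $U$ *competitive* if $\min(U_1,U_2)\ge\max_sU_s-\Gamma$. In that case $|t|\le\Gamma$, and for $\beta\in\Omega$ each agent chooses each of labels 1 and 2 with probability at least $p$.

**Lemma B.1.** *Let $\beta,w\in\Omega$, $\lambda>0$ and $\phi=\|\beta-\lambda w\|/\sqrt N$. Fix $t_0>0$ and put*
$$h=\mathbb E\big[\mathbf 1\{U\text{ competitive},\ |t|\le t_0\}\min(1,|t|\sqrt N)\big].$$
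*Then $\operatorname{Reg}(f_w)\le Ch(\phi^2+\phi/\sqrt N)+Ce^{-cN}$, where $c$ may also depend on $t_0$.*

*Proof.* Let $Q_U$ be the law of $X$ given $U$, and let
$$\mathcal E=\{x\in\{-1,0,1\}^N:\langle\beta,x\rangle>0\ge\langle w,x\rangle\}.\tag{3}$$
Let $\mathcal A\subseteq\mathcal E$ consist of the contests with at least $N/(K\kappa^2)$ entries of each sign. The winner of a vote with weights in $\Omega$ has at least that many supporters. So whenever $f_w(a)$ is not optimal, the contest between the supporters of $f_\beta(a)$ and of $f_w(a)$ lies in $\mathcal A$.

Sum the nonnegative terms (2) over profiles with $x\in\mathcal A$ and over ordered pairs of labels. This gives
$$\operatorname{Reg}(f_w)\le K^2\,\mathbb E\big[\mathbf 1\{t>0\}\big(Q_U(\mathcal A)-Q_U(-\mathcal A)\big)\big].$$

If $U$ is not competitive, one of labels 1 and 2 has probability at most $e^{-\Gamma/\kappa}$ for every agent. Then $Q_U(\mathcal A)\le2^Ne^{-2N}$.

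If $U$ is competitive and $t>t_0$, then $\mathbb E[X_j\mid U]\ge2p\tanh(t_0/\kappa)$ for all $j$. Hoeffding's inequality gives $Q_U(\mathcal A)\le Q_U(\langle w,X\rangle\le0)\le e^{-cN}$.

It remains to prove, for competitive $U$ with $t>0$ and $\tau=t\sqrt N$, that
$$\Delta:=Q_U(\mathcal E)-Q_U(-\mathcal E)\le C\min(1,\tau)\,(\phi^2+\phi/\sqrt N).\tag{4}$$
Write $y=\langle\beta,X\rangle/\sqrt N$. By (1),
$$\Delta=\mathbb E_{Q_U}[\mathbf 1_{\mathcal E}(1-e^{-2\tau y})]\le2\tau\,\mathbb E_{Q_U}|y|\le C\tau(1+\tau).$$
Together with $\Delta\le1$, this proves (4) when $\phi$ exceeds any fixed constant. We may therefore assume that $\phi$ is small.

Let $\bar Q$ be the probability law proportional to $Q_Ue^{-\tau y}$. Its coordinates are independent and symmetric, and each is nonzero with probability at least $2p$. Since $t\le\Gamma$,
$$\mathbb E_{\bar Q}e^{\tau y}\ge(1+pt^2/\kappa^2)^N\ge e^{2c\tau^2}.$$
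Using $\sinh u\le ue^u$ for $u\geq 0$ and $\tau y\le c\tau^2+y^2/(4c)$, we get
$$\Delta=\frac{2\,\mathbb E_{\bar Q}[\mathbf 1_{\mathcal E}\sinh(\tau y)]}{\mathbb E_{\bar Q}e^{\tau y}}\le2\tau e^{-c\tau^2}\,\mathbb E_{\bar Q}\big[\mathbf 1_{\mathcal E}\,ye^{y^2/(4c)}\big].$$

Divide the agents into two halves $I_1,I_2$, and put
$$Z_r=\frac2{\sqrt N}\Big|\sum_{j\in I_r}(\beta_j-\lambda w_j)X_j\Big|.$$
On $\mathcal E$ we have $0<y\le\max(Z_1,Z_2)$. Condition on the half $I_r$. The Berry–Esseen theorem for the other half bounds the probability of $0<y\le Z_r$ by $C(Z_r+N^{-1/2})$. Hence
$$\mathbb E_{\bar Q}\big[\mathbf 1_{\mathcal E}\,ye^{y^2/(4c)}\big]\le C\sum_{r=1}^2\mathbb E_{\bar Q}\big[Z_r(Z_r+N^{-1/2})e^{Z_r^2/(4c)}\big].$$
Hoeffding's inequality gives $\bar Q(Z_r>z)\le2e^{-z^2/(8\phi^2)}$. For small $\phi$, the right side is therefore at most $C(\phi^2+\phi/\sqrt N)$, which proves (4). ∎

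### B.3 A Lower Bound on Regret

Let $\mathcal I(\beta,\tau)$ be the difficulty model with constant $\alpha=\tau/\|\beta\|$.

**Lemma B.2.** *For each $\phi\in(0,1]$ there is $\zeta=\zeta(K,\phi)>0$ such that the following holds. Suppose that the positive vectors $\beta,\beta'$ form an angle of at least $\phi$, and that every coordinate of each is at most $\zeta$ times its norm. Then for every $\tau\in(0,1]$, the regrets of any aggregator on $\mathcal I(\beta,\tau)$ and $\mathcal I(\beta',\tau)$ sum to at least $c_K\tau\phi^2$.*

*Proof.* Let $\mu$ be uniform on $[K]^N$. Put
$$G_s(a)=\frac1{\|\beta\|}\sum_j\beta_j\big(\mathbf 1\{a_j=s\}-1/K\big),$$
and define $G'_s$ from $\beta'$ in the same way. In $\mathcal I(\beta,\tau)$,
$$\mathbb P(A=a,S^*=s)=\frac{\mu(a)e^{\tau G_s(a)}}{K\,\mathbb E_\mu e^{\tau G_1}}.$$
Hoeffding's lemma gives $\mathbb E_\mu e^{\tau G_1}\le e^{1/8}$, and always $\max_sG_s\ge0$. So choosing a label whose $G_s(a)$ is $\phi/10$ or more below the maximum costs at least $c_K\tau\phi\,\mu(a)$.

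Let $\mathcal W$ be the event that $G_1>G_s+\phi/10$ for all $s\ne1$ and $G'_2>G'_1+\phi/10$. On $\mathcal W$, every choice incurs this cost in one of the two instances. It suffices to show that $\mu(\mathcal W)\ge c_K\phi$ for small $\zeta$.

Take any sequence of admissible pairs with $\zeta\to0$, and pass to a subsequence whose angles tend to some $\psi\in[\phi,\pi/2]$. By Lindeberg's central limit theorem, $(G,G')$ converges in law to $(Z,\ Z\cos\psi+Z'\sin\psi)$. Here $Z,Z'$ are independent centered Gaussians with covariance $(I-\mathbf 1\mathbf 1^\top/K)/K$. The three events
$$\tfrac{\phi}{10}<Z_1-Z_2<\tfrac\phi5,\qquad \tfrac{Z_1+Z_2}2>Z_s+1\ \text{ for all }s\ge3,\qquad Z'_1-Z'_2<-1$$
are independent and have joint probability at least $2c_K\phi$. They imply the strict inequalities defining $\mathcal W$. Thus $\liminf\mu(\mathcal W)\ge2c_K\phi$ along the subsequence, which proves the claim. ∎

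## C Omitted Details in Section 3

### C.1 Proof of Lemma 3.1

Apply (1) to the agents of the contest together with the arbiter $i$, and average over the exchange of $U_1$ and $U_2$. For a positive factor $q_U$,
$$d(x)=2\,\mathbb E\big[q_U\sinh(t\beta_i)\sinh(t\langle\beta,x\rangle)\big].$$
The integrand has the sign of $\langle\beta,x\rangle$ whenever $t\ne0$. ∎

### C.2 Proof of Theorem 3.2

**(a)** Define $\mathcal E$ by (3). If $f_w(a)$ is not optimal, the contest between the supporters of $f_\beta(a)$ and of $f_w(a)$ lies in $\mathcal E$. By Lemma 3.1, every member of $\mathcal E$ has size $N$.

If $x\ne x'$ both lay in $\mathcal E$, then $(x+x')/2$ would be a member of $\mathcal E$ of size below $N$. So $\mathcal E$ has at most one member. If it has none, the regret is zero. Otherwise its member $x$ is not $\pm\mathbf 1$, because the weights are positive, and so $x$ defines a split.

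Suppose some $x'\in\{\pm1\}^N$ had $|\langle\beta,x'\rangle|<\langle\beta,x\rangle$. Both $(x+x')/2$ and $(x-x')/2$ would have size below $N$ and positive $\beta$-margin. They would then have positive $w$-margin, and so would their sum $x$, a contradiction. Hence $x$ minimizes $|\langle\beta,\cdot\rangle|$ on $\{\pm1\}^N$.

By (1), the split defined by a sign vector $x'$ occurs with probability $K(K-1)\,\mathbb E[q_U\cosh(t\langle\beta,x'\rangle)]$, where $q_U$ does not depend on $x'$. Thus $x$ defines a least likely split. There are $2^{N-1}-1$ splits and they are mutually exclusive, which gives the bound.

**(b)** All constants in this part are absolute. Put $n=N-1$ and $\beta^\pm=(n\pm\delta,1,\dots,1)$. If $x\in\{\pm1\}^N$ has $x_1=1$ and exactly $l$ other entries equal to 1, then $\langle\beta^\pm,x\rangle=2l\pm\delta$.

For $z\in[2,3]$, let $u(z)=\frac12\operatorname{arccosh}z$. Then $\cosh(2lu(z))$ is the Chebyshev polynomial $T_l(z)$. Define the matrix
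$$G_\delta[l,r]=\int_2^3\cosh\big((2l+\delta)u(z)\big)\,T_r(z)\,dz,\qquad 0\le l,r\le n.$$
For $|\delta|\le1$ we have $\|G_\delta-G_0\|\le|\delta|e^{CN}$ in operator norm.

Next, $\|G_0^{-1}\|\le e^{CN}$. Indeed, expansion in Legendre polynomials shows that a polynomial of degree at most $n$ with unit $L^2[2,3]$ norm is bounded by $e^{CN}$ on $[-1,1]$. Its Chebyshev coefficients are then at most $2e^{CN}$, and $G_0$ is the Gram matrix of the $T_l$ on $[2,3]$.

Take $\delta=e^{-C'N}$ with $C'$ large. Then the vectors $G_{\pm\delta}^{-1}G_0(1,0,\dots,0)^\top$ are the Chebyshev coefficients of polynomials $P^\pm$ with values in $[\frac12,\frac32]$ on $[2,3]$. By construction,
$$\int_2^3\cosh\big((2l\pm\delta)u(z)\big)P^\pm(z)\,dz=\int_2^3T_l(z)\,dz,\qquad 0\le l\le n.$$

Pair $\beta^\pm$ with $\alpha=2u(z)$, where $z$ has density
$$\frac1{\Sigma^\pm}\,P^\pm(z)\prod_j\cosh\big(u(z)\beta^\pm_j\big).$$
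The normalizing constants satisfy $\Sigma^\pm\le e^{CN}$. A profile $x$ as above and its negative each have probability $2^{-N}\int_2^3T_l/\Sigma^\pm$. Both laws have total mass one, so $\Sigma^+=\Sigma^-$ and the laws coincide.

At $x=(1,-1,\dots,-1)$, the difference (2) equals
$$\pm\frac{2^{-N}}{\Sigma^\pm}\int_2^3\sinh(\delta u(z))P^\pm(z)\,dz.$$
The two values have opposite signs and magnitude at least $e^{-CN}$, after enlarging $C$. Every aggregator makes the wrong choice at $x$ with probability at least one half in one of the instances. ∎

## D Omitted Details in Section 4

### D.1 Proof of Theorem 4.1(a)

The bound $C\sqrt Ne^{-ck}$ is proved at the end of Appendix E.1. It implies the bound $Ck^{-2}$ when $N\le k^2$. For $N>k^2$, run Algorithm 1 with the spread bound and scale its output so that $w_1=1$.

We may assume $r=\lfloor(k-2)/(\kappa+1)\rfloor\ge1$, since the claim is trivial for bounded $k$. Sort the agents by increasing $w_j/\beta_j$, and write $\beta(I)=\sum_{j\in I}\beta_j$. Let $I_+$ be the last $r$ agents, and let $I_-$ be the shortest initial segment with $\beta(I_-)>\beta(I_+)$. Then
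$$r/\kappa\le|I_-|\le\kappa r+1,\qquad \beta(I_-)-\beta(I_+)\le\kappa.$$
The two sets are disjoint and contain fewer than $k$ agents in total. Lemma 3.1 therefore gives $w(I_-)>w(I_+)$.

Let $\nu\in[\kappa^{-2},\kappa^2]$ be the smallest ratio in $I_+$, and put $v=w-\nu\beta$. Then
$$\sum_{j\in I_-\cup I_+}|v_j|=v(I_+)-v(I_-)\le\nu\big(\beta(I_-)-\beta(I_+)\big)\le\kappa^3.$$
So each of $I_-$ and $I_+$ contains an agent whose ratio is within $C/k$ of $\nu$. Every agent outside both sets has a ratio between these two. Hence $\|v\|^2\le C(1+N/k^2)$.

Lemma B.1 with $\lambda=1/\nu$ and $t_0=1$ now gives regret at most $C(k^{-2}+N^{-1})\le Ck^{-2}$. ∎

### D.2 Proof of Theorem 4.1(b) and (c)

Divide the agents into two groups. The first group has ability 1. The second has ability $\rho$ in the vector $\beta$ and ability $\rho'$ in the vector $\beta'$.

- For (b), the second group has $\lfloor N/2\rfloor$ agents. Take $\rho=1+\delta$ and $\rho'=1+2\delta$, with $\delta=\min(1,\kappa-1)/(3k)$. As $N\to\infty$, the angle between $\beta$ and $\beta'$ tends to $\arctan\rho'-\arctan\rho>\delta/5$.
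- For (c), the second group has $\lfloor N/(1+(k+1)^2)\rfloor$ agents. Take $\rho=k+1$ and $\rho'=2k+2$. The angle tends to $\arctan2-\arctan1>0.3$.

Consider the numbers $a+b\rho$ for integers $a,b\ge0$ with $a+b\le k$. They are distinct, and replacing $\rho$ by $\rho'$ preserves their order. That order is lexicographic in $(a+b,b)$ in the first case and in $(b,a)$ in the second.

**Matching moments.** In the difficulty model, agent $j$ errs with probability $q(\alpha\beta_j)$, where $q(z)=(K-1)/(K-1+e^z)$. Put
$$\Psi_\rho(\alpha)=\big(q(\alpha)^aq(\rho\alpha)^b\big)_{1\le a+b\le k},\qquad \mathcal C_\rho=\operatorname{conv}\{\Psi_\rho(\alpha):\alpha>0\}.$$
The vector $\mathbb E\Psi_\rho(\alpha)$ gives the probability that any prescribed set of at most $k$ agents all err. By inclusion–exclusion, it determines the law of which agents err among any $k$. Wrong answers are independent and uniform, so it determines all labeled order-$k$ information.

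Let $\ell$ be a nonconstant affine function, with coefficients $\ell_{ab}$ and constant term $\ell_{00}$. As $\alpha\to\infty$,
$$q(\alpha)^aq(\rho\alpha)^b\sim(K-1)^{a+b}e^{-\alpha(a+b\rho)}.$$
So for large $\alpha$, the value $\ell(\Psi_\rho(\alpha))$ has the strict sign of the nonzero coefficient with the smallest $a+b\rho$. The same coefficient decides the sign for $\rho'$.

It follows that neither $\mathcal C_\rho$ nor $\mathcal C_{\rho'}$ lies in a hyperplane, and that no hyperplane separates them even weakly. They therefore have a common interior point $z_0$, which does not depend on $N$.

**Adding hard questions.** Let $\alpha_N=1/\|\beta\|$ and $\alpha'_N=1/\|\beta'\|$. Both tend to zero, so $\Psi_\rho(\alpha_N)-\Psi_{\rho'}(\alpha'_N)\to0$. For large $N$, there are thus finitely supported laws $F,F'$ on $(0,\infty)$ with
$$\mathbb E_F\Psi_\rho=z_0,\qquad \mathbb E_{F'}\Psi_{\rho'}=z_0+\Psi_\rho(\alpha_N)-\Psi_{\rho'}(\alpha'_N).$$
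Pair $\beta$ with the equal mixture of $F$ and the point mass at $\alpha_N$. Pair $\beta'$ with the equal mixture of $F'$ and the point mass at $\alpha'_N$. The two instances have identical labeled order-$k$ information, so any order-$k$ method outputs the same aggregator for both.

By Proposition 2.2, regret is nonnegative and linear in the difficulty distribution. The two regrets are therefore at least half of those on $\mathcal I(\beta,1)$ and $\mathcal I(\beta',1)$. For large $N$, Lemma B.2 applies with $\phi=\delta/5$ in case (b) and $\phi=0.3$ in case (c). ∎

## E Omitted Details in Section 5

### E.1 Proof of Theorem 5.1(a)

Take $p$ from Appendix B.2, and set $\Lambda=64\kappa^3$ and $n=\lceil8\Lambda^2\rceil$. Choose $t_1>0$ so small that
$$\Lambda\kappa t_1\le\frac14,\qquad \sum_{l\ge3}2\kappa(1+l n)(\Lambda\kappa)^lt_1^{\,l-1}\le\frac1{8\kappa}.\tag{5}$$
Then set
$$\eta=\tfrac12\tanh(t_1/\kappa),\qquad t_0=\frac\eta{2\kappa},\qquad c_1=\frac{p\eta^2}2,\qquad \varepsilon=\min\Big\{\frac pn,\frac{c_1}{2\log\Lambda}\Big\}.$$
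The claimed bound is trivial for bounded $k$, so assume $k$ is large. The coefficients $\gamma_l$ are computed by at most $L$ divisions of power series truncated at order $L$, which gives the running time. In Steps 1–3, fix $j\ge2$ and $i\in\{1,j\}$.

**Step 1: the coefficients.** Allow $w$ to be complex, with each coordinate within $1/(2\kappa)$ of the corresponding coordinate of a point of $\Omega$. Then $\operatorname{Re}w_a\ge1/(2\kappa)$ and $|w_a|\le2\kappa$.

On the disc $|z|\le1/(8\kappa^2)$, the bound $|\tanh u-u|\le|u|^3$ for $|u|\le\frac14$ gives
$$|F_0(z)|\le1,\qquad |g_l(z)|\ge\frac{|z|}{4\kappa}.$$
By induction, each $F_l$ is analytic on this disc. The maximum principle gives $\sup|F_l|\le\Lambda\sup|F_{l-1}|\le\Lambda^l$.

The coefficient $\gamma_l$ depends only on the weights in $I_l=\{i\}\cup H_1\cup\dots\cup H_l$. It is a rational function whose denominator is a product of powers of the groups' mean weights, so it is holomorphic on the region considered. Cauchy's estimate yields, for $w,\beta\in\Omega$,
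$$|\gamma_l(w)|\le\Lambda^l,\qquad |\gamma_l(w)-\gamma_l(\beta)|\le2\kappa\Lambda^l\sum_{a\in I_l}|w_a-\beta_a|.\tag{6}$$

Since $F_0$ vanishes to third order, $\gamma_0=\gamma_1=\gamma_2=0$. Evaluate the recursion at $w=\beta$ and $z=t$, where $|t|\le t_1$. With $\Pi_l=g_1(t)\cdots g_l(t)$, it gives
$$t\beta_i=\tanh(t\beta_i)+\sum_{l=3}^{L-1}\gamma_l(\beta)\Pi_l+F_L(t)\Pi_L,\qquad |\Pi_l|\le(\kappa|t|)^l.$$
Also $\mathbb E[\bar X_1\cdots\bar X_l\mid U,T]=\Pi_l$. So on usable questions with $|t|\le t_1$, and for fixed $w\in\Omega$,
$$\big|\mathbb E[V_i\mid U,T]-t\beta_i\big|\le4^{-L}+\sum_{l=3}^{L-1}2\kappa(\Lambda\kappa|t|)^l\sum_{a\in I_l}|w_a-\beta_a|.\tag{7}$$
On the same questions,
$$\mathbb E[\bar X_l^2\mid U,T]\le\kappa^2t_1^2+\frac1n\le\frac1{4\Lambda^2}.$$
The groups are conditionally independent, so (6) gives $\mathbb E[V_i^2\mid U,T]\le4$. On every question, $|V_i|\le\Lambda^L\le e^{c_1m/2}$.

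**Step 2: the jury.** Let $b=\mathbb E[B\mid U,T]$. On usable questions we have three bounds:

1. If $|t|>t_1$, then $\mathbb P(B\ne0\mid U,T)\le e^{-c_1m}$.
2. If $t_0<|t|\le t_1$, then $b\operatorname{sgn}t\ge-e^{-ck}$.
3. If $|t|\le t_0$, then $b\operatorname{sgn}t\ge c\min(1,|t|\sqrt k)-2e^{-ck}$.

The first two follow from Hoeffding's inequality. The conditional mean of $Y$ has the sign of $t$, and its magnitude is at least $2\eta$ and $\tanh(t_0/\kappa)$, respectively.

For the third, that mean has magnitude at most $\eta/2$, so $B=\operatorname{sgn}Y$ except with probability $2e^{-ck}$. Take $t>0$ by symmetry, and put $r=|T\cap J|$ and $u=\min(t/\kappa,r^{-1/2})$. Lowering every juror's mean to $\tanh u$ cannot increase the conditional mean of $\operatorname{sgn}Y$. If $Z$ is a sum of $r$ independent uniform signs, the resulting mean is
$$\frac{\mathbb E\sinh(u|Z|)}{\cosh^ru}\ge e^{-1/2}u\sqrt{r/2},$$
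by Khintchine's inequality $\mathbb E|Z|\ge\sqrt{r/2}$. This proves the third bound.

Define $\sigma_j=\mathbb E[\mathbf 1\{|t|\le t_1\}\,|bt|]\le1$. The second and third bounds give
$$\big|\mathbb E[\mathbf 1\{|t|\le t_1\}\,bt]-\sigma_j\big|\le Ce^{-ck}.\tag{8}$$
Given a competitive $U$, each agent lies in $T$ independently with probability at least $2p$. The question is then usable with probability at least $p^2$. Moreover,
$$|t|\min(1,|t|\sqrt k)\ge\frac{\sqrt k}N\min(1,|t|\sqrt N)^2.$$
With $h$ as in Lemma B.1, the third bound and Jensen's inequality give
$$\sigma:=\min_j\sigma_j\ge c\frac{\sqrt k}Nh^2-Ce^{-ck}.\tag{9}$$

**Step 3: contraction.** Assume $\sigma>0$. Consider a batch of size $M'$. The current weights are independent of it. Measure their error by
$$\Theta=\max_a\big(\mathbb E|w_a-\beta_a|^2\big)^{1/2},$$
and put $\xi_i=\hat{\mathbb E}[BV_i]-\sigma_j\beta_i$.

By the first jury bound, questions with $|t|>t_1$ contribute at most $e^{-c_1m/2}$ to $\mathbb E|BV_i|$ and at most 1 to $\mathbb E(BV_i)^2$. Thus $\mathbb E(BV_i)^2\le5$ for every $w\in\Omega$.

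Given $(U,T)$, the ballot $B$ is independent of $V_i$. Combining (5), (7) and (8) through Minkowski's inequality gives
$$(\mathbb E\xi_i^2)^{1/2}\le\frac{\sigma_j\Theta}{8\kappa}+C\big(M'^{-1/2}+e^{-ck}\big).$$

The updated weight satisfies
$$|w_j^{\rm new}-\beta_j|\le\frac{2\kappa(|\xi_1|+|\xi_j|)}{\sigma_j}.$$
If $|\xi_1|\ge\sigma_j/2$, this holds because both numbers lie in $[1/\kappa,\kappa]$. Otherwise the unclipped error is $|\xi_j-\beta_j\xi_1|/(\sigma_j+\xi_1)$, and clipping does not increase it. Therefore
$$\Theta^{\rm new}\le\frac\Theta2+\frac{C(M'^{-1/2}+e^{-ck})}\sigma.\tag{10}$$
Initially $\Theta\le\kappa$. The batch sizes double and the last is at least $M/4$. Iterating (10) gives a final error $\Theta\le C\epsilon/\sigma$, where $\epsilon=M^{-1/2}+e^{-ck}$.

**Step 4: regret.** Apply Lemma B.1 with $\lambda=1$. Here $\phi\le\kappa$ and $\mathbb E\phi\le\Theta$, so
$$\mathbb E\operatorname{Reg}(f_w)\le Ch\min(1,\Theta)+Ce^{-cN}.$$
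Put $\delta=\epsilon N/\sqrt k$, and let $C'$ be a large constant.

If $h^2\le C'\delta$, the first term is at most $C\sqrt\delta$. Otherwise (9) gives $\sigma\ge c\sqrt k\,h^2/N>0$. Step 3 then gives $\Theta\le C\delta/h^2$, and the first term is at most $C\delta/h\le C\sqrt\delta$. Finally,
$$\sqrt\delta\le\Big(\frac{N^2}{kM}\Big)^{1/4}+\sqrt Ne^{-ck/2}.\qquad∎$$

**The version with exact information.** Each statistic $BV_i$ involves at most $k$ answers, so order-$k$ information determines its expectation. Run $N$ rounds with exact expectations in place of batch averages. Then (10) holds without the sampling term, and Step 4 applies with $\epsilon=e^{-ck}$. This gives $R_k(N)\le C\sqrt Ne^{-ck}$, as used in Appendix D.1.

### E.2 Proof of Theorem 5.1(b)

Form $r=\lfloor N/2\rfloor$ pairs of agents, and give any remaining agent ability 1. A string $\omega\in\{0,1\}^r$ assigns each pair the abilities $(1,\kappa)$ or $(\kappa,1)$, which defines $\beta^\omega$.

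By the Varshamov–Gilbert bound, there are at least $2^{r/8}$ strings at pairwise Hamming distance at least $r/8$. Their ability vectors have equal norms and form pairwise angles of at least some $\phi\in(0,1]$ depending only on $\kappa$. Consider the instances $\mathcal I(\beta^\omega,\tau)$ with $\tau=c_0(N/M)^{1/4}\le1$.

Put $\theta_j=(e^{\alpha\beta_j}-1)/(e^{\alpha\beta_j}+K-1)\le\alpha\beta_j$. The law $P_\omega$ of the answers has density
$$\frac1K\sum_s\prod_j\big(1+\theta_j(K\mathbf 1\{a_j=s\}-1)\big)$$
with respect to the uniform law $\mu$. With $v=\|\theta\|^2\le\tau^2$,
$$1+\chi^2(P_\omega\,\|\,\mu)=\frac1K\prod_j\big(1+(K-1)\theta_j^2\big)+\frac{K-1}K\prod_j(1-\theta_j^2)\le\frac{e^{(K-1)v}+(K-1)e^{-v}}K\le1+C\tau^4.$$
The mutual information between a uniformly chosen string and the $M$ questions is therefore at most $CM\tau^4=Cc_0^4N$. By Fano's inequality, every estimator of $\omega$ errs with probability at least
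$$1-\frac{Cc_0^4N+\log2}{(r/8)\log2}\ge\frac12,$$
provided $c_0$ is small and $N$ is large.

By Lemma B.2, an aggregator has regret below $c_K\tau\phi^2/2$ on at most one of these instances. A learned aggregator therefore defines an estimator of $\omega$ that is correct whenever its regret is below this level. Hence its expected regret is at least $c_K\tau\phi^2/4=c(N/M)^{1/4}$ on some instance. ∎
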